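# Lexicographical Separation for Linear Images of Convex Sets

Claude

*Autonomous unpublished manuscript*

Suppose that a convex subset of $\mathbb{R}^n$ can be lexicographically separated from each outside point, openly or closedly, by a matrix with $m$ rows. We prove that $m+1$ rows suffice for almost every linear image of the set. The additional row cannot in general be avoided, except for closed separation with $m=1$. If the set is semialgebraic, the linear operators for which $m+j$ rows do not suffice have codimension at least $j$. For closed separation with $m=1$ this bound becomes $j+1$, and it becomes $1+j(j+1)/2$ if the set is moreover a nice cone. All three bounds are attained. Without semialgebraicity, the Hausdorff codimension can equal one for any prescribed $j\geq1$, even for a closed cone.

*Keywords:* Convex sets, evenly convex sets, lexicographical separation, linear images, semialgebraic sets

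*2020 Mathematics Subject Classification:* 52A20, 14P10, 90C25

## 1. Introduction

Linear operators preserve convexity, but they need not preserve the way in which a convex set can be separated from an outside point. The loss of closedness is the best understood instance. Pataki [15] characterized it for the so-called nice cones, and Jiang and Sturmfels [11] described the hypersurface of operators on which it occurs for the positive semidefinite cone. Borwein and Moors [3] showed that it is exceptional for closed convex cones, and Dinh and Pham [5] proved that almost every linear image of any closed convex set is closed. Even convexity in the sense of Fenchel [9] can also be lost; its behaviour under sections and projections is studied in [12]. On the other hand, every convex subset of $\mathbb{R}^n$ is openly lexicographically separated from each outside point by a matrix with $n$ rows [13]. Martínez-Legaz and Vicente-Pérez [14] filled the gap between these situations with two families of properties, $\mathcal{O}(m)$ and $\mathcal{C}(m)$, which characterize open and closed separation by $m$ rows. Closedness is $\mathcal{C}(1)$ and even convexity is $\mathcal{O}(1)$.

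We ask how far a linear operator can move a convex set along this scale, and how rare the operators are that move it a given distance. The theorem of Dinh and Pham might suggest that almost every operator preserves each of the properties. In fact $\mathcal{C}(1)$ is the only one for which this is true. We show, however, that almost every operator costs at most one more row, whatever the dimensions and with no regularity assumption on the set. For semialgebraic sets, the operators that cost more than $j$ rows have codimension at least $j$. When the initial property is $\mathcal{C}(1)$ the bound is $j+1$, and for nice semialgebraic cones it is $1+j(j+1)/2$. Each bound is attained for every $j$, whereas for arbitrary convex sets the codimension need not grow with $j$ at all. To our knowledge, only the preservation of closedness, which is the case $j=0$ of the last two bounds, had been treated in this way.

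We examine the image through a decreasing sequence of faces, as in the facial reduction of Borwein and Wolkowicz [4]. The connections of that procedure with linear images and with lexicographical maps are discussed in [19] and [17]. The first face of the sequence is controlled by the theorem on shadow boundaries of Ewald, Larman and Rogers [7] and Zalgaller [20], which we use in a form due to Fu, Pokorný and Rataj [10]. The main new tool, Theorem 3.6, is a counterpart of that theorem for chains of faces of any length in a semialgebraic convex set.

Section 2 contains a criterion for separation by a given number of rows and the dimension estimates that we need. In Section 3 we treat first arbitrary convex sets, then semialgebraic ones, and finally the sharpness of the bounds.

## 2. Preliminaries

Vectors are columns, $x^i$ is the $i$-th component of $x$, $e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. We write $x<_L y$ if $x\neq y$ and the first nonzero component of $y-x$ is positive, and $x\leq_L y$ if equality is also allowed. The space of real $d\times n$ matrices is $\mathbb{M}_{d,n}$; for $d=0$ it is a single point. The symbols $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{aff}$ denote convex hull, closure and affine hull, and $\mathbb{R}_+:=[0,\infty)$.

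For a nonempty convex set $C\subset\mathbb{R}^n$, let $L(C)$ be the linear subspace parallel to $\operatorname{aff}C$. For $a\in\mathbb{R}^n$, let $C_a$ be the possibly empty set of maximizers of $x\mapsto a^Tx$ on $C$. We identify $a$ with this functional.

### 2.1. Separation by a Given Number of Rows

**Definition 2.1.** Let $D\subset\mathbb{R}^d$ be convex and $m\geq1$. The set $D$ satisfies $\mathcal{O}(m)$ if for each $y_0\in\mathbb{R}^d\setminus D$ there is $A\in\mathbb{M}_{m,d}$ with

$$Ay<_L Ay_0\quad\text{for all }y\in D. \tag{1}$$

It satisfies $\mathcal{C}(m)$ if for each $y_0\in\mathbb{R}^d\setminus D$ there are $A\in\mathbb{M}_{m,d}$ and $z\in\mathbb{R}^m$ with

$$Ay\leq_L z<_L Ay_0\quad\text{for all }y\in D. \tag{2}$$

The letter $\mathcal{P}$ will stand for either $\mathcal{O}$ or $\mathcal{C}$. For $m\leq d$, these are the properties introduced in [14], by Theorems 3.4 and 3.9 of that paper and the last assertion of Lemma 2.2 below.

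Fix a convex set $D$ and a point $y_0\notin D$. Put

$$N(D,y_0):=\{b\in\mathbb{R}^d: b^T(y-y_0)\leq0\ \text{ for all }y\in D\},$$

and define $D^{[0]}:=D$ and

$$D^{[i]}:=\{y\in D^{[i-1]}: b^T(y-y_0)=0\ \text{ for all }b\in N(D^{[i-1]},y_0)\}.$$

The point $y_0$ will be clear from the context. This construction is monotone in $D$, commutes with injective affine maps, and satisfies $(D^{[i]})^{[l]}=D^{[i+l]}$. If $b_i$ is a relative interior point of $N(D^{[i-1]},y_0)$, then

$$b_i^T(y-y_0)=0\ \text{ on }D^{[i]},\qquad b_i^T(y-y_0)<0\ \text{ on }D^{[i-1]}\setminus D^{[i]}. \tag{3}$$

Moreover, $D^{[i]}\neq D^{[i-1]}$ whenever $D^{[i-1]}\neq\emptyset$. Indeed, either $y_0$ is strongly separated from $D^{[i-1]}$, or it lies on a supporting hyperplane of $\operatorname{cl}D^{[i-1]}$ that does not contain that set [16, Section 11].

**Lemma 2.2.** *Let $D\subset\mathbb{R}^d$ be convex, $y_0\notin D$ and $m\geq1$.*

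(i) *Some $A\in\mathbb{M}_{m,d}$ satisfies* (1) *if and only if $D^{[m]}=\emptyset$.*

(ii) *Some $A\in\mathbb{M}_{m,d}$ and $z\in\mathbb{R}^m$ satisfy* (2) *if and only if $y_0\notin\operatorname{cl}D^{[m-1]}$.*

*If $m\leq d$, the matrix can be chosen of rank $m$ in both cases.*

*Proof.* Assume (1) or (2), and let $a_1,\dots,a_m$ be the rows of $A$. If $a_1,\dots,a_{i-1}$ vanish on $D^{[i-1]}-y_0$, then $a_i\in N(D^{[i-1]},y_0)$. Hence, by induction, $a_1,\dots,a_i$ vanish on $D^{[i]}-y_0$ for all $i\leq m$. Under (1), this forces $D^{[m]}=\emptyset$. Under (2), it gives $a_m^Ty\leq z^m<a_m^Ty_0$ for all $y\in D^{[m-1]}$, so that $y_0\notin\operatorname{cl}D^{[m-1]}$.

Conversely, if $D^{[m]}=\emptyset$, the rows $b_1,\dots,b_m$ from (3) give (1). If $y_0\notin\operatorname{cl}D^{[m-1]}$, choose $b$ and $\alpha<b^Ty_0$ with $b^Ty\leq\alpha$ on $D^{[m-1]}$. The rows $b_1,\dots,b_{m-1},b$ then give (2), with $z:=(b_1^Ty_0,\dots,b_{m-1}^Ty_0,\alpha)^T$.

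In both constructions, if $D^{[i-1]}\neq\emptyset$, the $i$-th row does not vanish identically on $D^{[i-1]}-y_0$, while the earlier rows do. If $D^{[i-1]}=\emptyset$, the $i$-th row may be chosen freely. This proves the last assertion. □

In particular,

$$\mathcal{C}(1)\Rightarrow\mathcal{O}(1)\Rightarrow\mathcal{C}(2)\Rightarrow\mathcal{O}(2)\Rightarrow\cdots. \tag{4}$$

**Lemma 2.3.** *Property $\mathcal{P}(m)$ is preserved by intersections, affine preimages and finite Cartesian products. If $C$ satisfies $\mathcal{P}(m)$ and the linear operator $B$ is injective on $\operatorname{aff}C$, then $B(C)$ satisfies $\mathcal{P}(m)$.*

*Proof.* The assertions on intersections and preimages follow from Definition 2.1, and a product is an intersection of preimages. Finally, $B(C)=B(\operatorname{aff}C)\cap\varphi^{-1}(C)$, where $\varphi$ is an affine map with $\varphi(Bx)=x$ for $x\in\operatorname{aff}C$. Affine manifolds satisfy $\mathcal{P}(m)$ by (4). □

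### 2.2. Dimension

By $\dim$ we mean Hausdorff dimension, which agrees with the usual dimension for convex sets and for semialgebraic sets. The codimension of $E\subset\mathbb{M}_{d,n}$ is $\operatorname{codim}E:=dn-\dim E$, with $\operatorname{codim}\emptyset:=\infty$. A set of positive codimension has Lebesgue measure zero.

Smooth maps do not increase dimension, and $\dim(E\times\mathbb{R}^p)=\dim E+p$; see [8]. For $d\leq n$, the map $B\mapsto\ker B$ is a smooth fibre bundle from the matrices of rank $d$ onto the Grassmannian of subspaces of codimension $d$. Therefore a family of such subspaces has the same codimension as the set of matrices having them as kernels.

The following two known results will be used.

**Theorem 2.4 ([10, Theorem A]).** *Let $K\subset\mathbb{R}^n$ be closed and convex, with $n\geq2$. Let $\Sigma(K)$ be the set of pairs $(u,a)$ of unit vectors such that $K_a$ contains a nondegenerate segment parallel to $u$. Then $\dim\Sigma(K)\leq n-2$.*

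**Theorem 2.5 ([5]).** *If $C\subset\mathbb{R}^n$ is closed and convex, then $B(C)$ is closed for almost every $B\in\mathbb{M}_{d,n}$.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We need three standard facts, for which we refer to [6]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. The domain of a semialgebraic function splits into finitely many $C^1$ manifolds on each of which the function is $C^1$. If all fibres of a semialgebraic map $\varphi$ on $X$ have dimension at most $p$, then

$$\dim\varphi(X)\leq\dim X\leq\dim\varphi(X)+p. \tag{5}$$

The next lemma is the semialgebraic case of an estimate of Anderson and Klee [1].

**Lemma 2.6.** *Let $C\subset\mathbb{R}^n$ be a nonempty semialgebraic convex set and $f\geq0$. The semialgebraic set $V_f:=\{a\in\mathbb{R}^n:\dim C_a=f\}$ has dimension at most $n-f$.*

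*Proof.* The support function $\sigma$ of $C$ is finite and semialgebraic on $V_f$. Split $V_f$ into finitely many manifolds on which $\sigma$ is $C^1$. Let $M$ be one of them and $a\in M$. For each $x\in C_a$, the function $a'\mapsto\sigma(a')-x^Ta'$ attains its minimum on $M$ at $a$. Subtracting the first-order conditions for two such points $x$, we see that the tangent space of $M$ at $a$ is orthogonal to $L(C_a)$. □

## 3. Linear Images

For a convex set $C\subset\mathbb{R}^n$ and integers $d,r\geq1$, we study the set

$$E_d(C,\mathcal{P}(r)):=\{B\in\mathbb{M}_{d,n}: B(C)\text{ does not satisfy }\mathcal{P}(r)\}.$$

Its elements give rise to chains of faces of the following kind.

**Definition 3.1.** Let $C\subset\mathbb{R}^n$ be convex, $B\in\mathbb{M}_{d,n}$ and $j\geq0$. A *$B$-chain* of length $j$ is a sequence

$$C=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_j\neq\emptyset$$

in which $F_i=(F_{i-1})_{a_i}$ for some $a_i$ in the row space of $B$. We put $k_i:=\dim(\ker B\cap L(F_i))$ for $0\leq i\leq j$, and call $(k_1,\dots,k_j)$ the *type* of the chain.

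**Proposition 3.2.** *Let $C$ satisfy $\mathcal{P}(m)$, let $j\geq0$ and let $B\in E_d(C,\mathcal{P}(m+j))$. Put $D:=B(C)$, and let $y_0\notin D$ be a point at which the separation required by $\mathcal{P}(m+j)$ fails. Then the sets*

$$F_i:=C\cap B^{-1}(D^{[i]}),\qquad 0\leq i\leq j,$$

*form a $B$-chain. Moreover, $B(F_j)$ does not satisfy $\mathcal{P}(m)$, and $k_0\geq\dots\geq k_j\geq1$.*

*Proof.* We have $B(F_i)=D^{[i]}$. By Lemma 2.2, the separation required by $\mathcal{P}(m)$ fails for $D^{[j]}$ at $y_0$. In particular $D^{[j]}\neq\emptyset$, so the sets $F_i$ are nonempty and strictly decreasing. By (3), $F_i=(F_{i-1})_{B^Tb_i}$.

The set $F_j$ is the intersection of $C$ with an affine manifold, so it satisfies $\mathcal{P}(m)$. Since $B(F_j)$ does not, Lemma 2.3 gives $k_j\geq1$. The other inequalities follow from the inclusions between the $F_i$. □

### 3.1. Arbitrary Convex Sets

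Chains of length one suffice for our first theorem. No measurability or boundedness of $C$ is assumed.

**Theorem 3.3.** *Let $C\subset\mathbb{R}^n$ be a convex set satisfying $\mathcal{P}(m)$, and let $d\geq1$. Then*

$$\operatorname{codim}E_d(C,\mathcal{P}(m+1))\geq1.$$

*In particular, $B(C)$ satisfies $\mathcal{P}(m+1)$ for almost every $B\in\mathbb{M}_{d,n}$.*

*Proof.* Let $B\in E_d(C,\mathcal{P}(m+1))$. Proposition 3.2 gives a unit vector $a=B^Tb$ and a unit vector $u\in\ker B\cap L(C_a)$. These vectors are orthogonal, so $n\geq2$. There is a segment in $C_a$ parallel to $u$ through any relative interior point of $C_a$. Hence $(u,a)\in\Sigma(\operatorname{cl}C)$.

Cover the manifold of orthonormal pairs $(u,a)$ by finitely many open sets, on each of which there is a smoothly varying orthogonal matrix $Q(u,a)$ with first two columns $u$ and $a$. For $B_0:=BQ(u,a)$, the pair $(b,B_0)$ belongs to

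$$X:=\{(b,B_0): b\neq0,\ B_0e_1=0,\ B_0^Tb=e_2\}.$$

This is a manifold of dimension $d+(d-1)(n-1)$. Since $B=B_0Q(u,a)^T$, the set $E_d(C,\mathcal{P}(m+1))$ is covered by finitely many smooth images of subsets of $\Sigma(\operatorname{cl}C)\times X$. By Theorem 2.4, its dimension is at most

$$(n-2)+d+(d-1)(n-1)=dn-1. \qquad\square$$

According to [14, Theorem 2.10], a convex set can be separated from a disjoint affine manifold of codimension $d$ by $d$ rows. For almost all directions of the manifold, the number of rows can be made independent of $d$.

**Corollary 3.4.** *Let $C\subset\mathbb{R}^n$ satisfy $\mathcal{O}(m)$, and let $m<d\leq n$. Almost every subspace $U$ of codimension $d$ has the following property. For every translate $M$ of $U$ disjoint from $C$, there is $A\in\mathbb{M}_{m+1,n}$ with $Ax<_LAy$ for all $x\in C$ and $y\in M$.*

*Proof.* Take $B\in\mathbb{M}_{d,n}$ with kernel $U$. By Theorem 3.3 and Lemma 2.3, $B(C)$ satisfies $\mathcal{O}(m+1)$ for almost every $U$. If $A'$ separates $B(C)$ from the point $B(M)$ as in (1), put $A:=A'B$. □

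**Corollary 3.5.** *Let $C_1,\dots,C_r\subset\mathbb{R}^n$ satisfy $\mathcal{P}(m)$. Then $B_1(C_1)+\dots+B_r(C_r)$ satisfies $\mathcal{P}(m+1)$ for almost every $(B_1,\dots,B_r)\in(\mathbb{M}_{d,n})^r$.*

*Proof.* Apply Theorem 3.3 to $C_1\times\dots\times C_r$ and the block matrix $(B_1\ \cdots\ B_r)$. □

### 3.2. Semialgebraic Convex Sets

For a semialgebraic set, every member of a chain contributes to the codimension.

**Theorem 3.6.** *Let $C\subset\mathbb{R}^n$ be a nonempty semialgebraic convex set, let $d,j\geq0$, and let $k_1,\dots,k_j$ be positive integers.*

(i) *The set of all $B\in\mathbb{M}_{d,n}$ admitting a $B$-chain of type $(k_1,\dots,k_j)$ has codimension at least $k_1+\dots+k_j$.*

(ii) *If $C$ is closed, the set of all $B$ admitting such a chain with $B(F_j)$ not closed has codimension at least $1+k_1+\dots+k_j$.*

*Proof.* We prove both statements by the same induction on $j$. Let $Z(C,d)$ be the set in question, which is semialgebraic, and let $\kappa$ be the asserted bound. Membership in $Z(C,d)$ is unaffected by translating $C$, and depends only on the restriction of $B$ to $L(C)$. Since restriction is a linear surjection, we may assume that $\dim C=n$.

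We first show that the bound for a given $j$ and all $d$ implies a stronger one for matrices of a given rank:

$$\operatorname{codim}\{B\in Z(C,d):\dim\ker B=k\}\geq\kappa+k(d-n+k). \tag{6}$$

Let $B$ belong to this set, and let $r:=n-k$ be its rank. Some $r$ rows of $B$ form a matrix $B'$ with the same row space. The chains, their types and the closedness of $B(F_j)$ depend only on the row space, so $B'\in Z(C,r)$. The other rows of $B$ form a matrix $GB'$ with $G\in\mathbb{M}_{d-r,r}$. Hence the set in (6) has dimension at most

$$(rn-\kappa)+(d-r)r=dn-\kappa-(n-r)(d-r),$$

which is (6). Note also that $d-n+k\geq0$ if that set is nonempty.

For $j=0$, statement (i) is trivial. Statement (ii) follows from Theorem 2.5, because a semialgebraic null set has codimension at least one.

Now let $j\geq1$, and assume the theorem, and hence (6), for chains of length $j-1$. We may suppose that $d\geq1$, since otherwise there are no chains. For $k_1\leq f<n$, let $X_f$ be the semialgebraic set of triples $(b,a,B)$ such that

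$$\|b\|=1,\qquad a=B^Tb,\qquad \dim C_a=f,$$

and such that $B$ admits a chain of the required kind with $F_1=C_a$. Then $Z(C,d)$ is the union of the projections of the sets $X_f$. By Lemma 2.6, the pairs $(b,a)$ occurring in $X_f$ form a set of dimension at most $(d-1)+(n-f)$.

Fix such a pair. The matrices with $B^Tb=a$ are those of the form $ba^T+B''$, where $B''$ is any linear operator from $\mathbb{R}^n$ to $b^\perp$. They form an affine space of dimension $(d-1)n$. Since $a$ vanishes on $L(C_a)$, restriction maps this space affinely onto the space of all linear operators

$$L(C_a)\longrightarrow b^\perp,$$

which we identify with $\mathbb{M}_{d-1,f}$.

If $(b,a,B)\in X_f$, the restriction of $B$ has a kernel of dimension $k_1$. After a translation of $C_a$ into $L(C_a)$, the sets $F_1\supsetneq\dots\supsetneq F_j$ form a chain of type $(k_2,\dots,k_j)$ for this restriction. In case (ii), $C_a$ is closed and the image of $F_j$ is not. By (6), applied to $C_a$, these restrictions lie in a set of codimension at least

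$$(\kappa-k_1)+k_1(d-1-f+k_1)\geq\kappa+d-1-f.$$

Here we used $k_1\geq1$ and $d-1-f+k_1\geq0$. It follows from (5) that

$$\dim X_f\leq(d-1)+(n-f)+(d-1)n-(\kappa+d-1-f)=dn-\kappa.$$

Thus $\dim Z(C,d)\leq dn-\kappa$. □

A closed convex cone $C$ is *nice* [15] if, for each nonempty face $F$, every linear functional on $L(F)$ that is nonpositive on $F$ extends to a linear functional that is nonpositive on $C$. Positive semidefinite cones and products of second-order cones are nice.

We can now state the main result. The proof of part (iii) uses a decrease of dimension at each reduction step, like the one behind Sturm's bound on the singularity degree of a linear matrix inequality [18].

**Theorem 3.7.** *Let $C\subset\mathbb{R}^n$ be a semialgebraic convex set, $d\geq1$ and $j\geq0$.*

(i) *If $C$ satisfies $\mathcal{P}(m)$, then $\operatorname{codim}E_d(C,\mathcal{P}(m+j))\geq j$.*

(ii) *If $C$ is closed, then $\operatorname{codim}E_d(C,\mathcal{C}(1+j))\geq j+1$.*

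(iii) *If $C$ is a nice cone, then $\operatorname{codim}E_d(C,\mathcal{C}(1+j))\geq1+j(j+1)/2$.*

*Proof.* By Proposition 3.2, each matrix in one of these sets admits a chain of length $j$ with all $k_i\geq1$. In cases (ii) and (iii), the set $B(F_j)$ is not closed. There are finitely many possible types, so (i) and (ii) follow from Theorem 3.6.

For (iii), it suffices to show that the chain of Proposition 3.2 satisfies $k_i<k_{i-1}$ for $1\leq i\leq j$, since then $k_1+\dots+k_j\geq j(j+1)/2$. The faces $F_i$ and their images $D^{[i]}$ are convex cones containing the origin. By Lemma 2.2, $y_0\in\operatorname{cl}D^{[i]}$ for all $i\leq j$.

Suppose that $k_i=k_{i-1}$, so that

$$\ker B\cap L(F_{i-1})\subset L(F_i). \tag{7}$$

Since $D^{[i+1]}\neq D^{[i]}$, some $b\in N(D^{[i]},y_0)$ does not vanish identically on $D^{[i]}-y_0$. Both $0$ and $2y_0$ lie in $\operatorname{cl}D^{[i]}$, so $b^Ty_0=0$. Thus $x\mapsto b^TBx$ is nonpositive on $F_i$. By niceness, it agrees on $L(F_i)$ with a linear functional $\varphi$ that is nonpositive on $C$.

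By (7), $\varphi$ vanishes on $\ker B\cap L(F_{i-1})$. Hence there is $c\in\mathbb{R}^d$ with $\varphi(x)=c^TBx$ on $L(F_{i-1})$. The functionals $b$ and $c$ agree on the subspace $B(L(F_i))$, which contains $D^{[i]}$ and $y_0$. In particular $c^Ty_0=0$, and therefore $c\in N(D^{[i-1]},y_0)$. By the definition of $D^{[i]}$, the functional $c$ vanishes on $D^{[i]}-y_0$. Then so does $b$, a contradiction. □

### 3.3. Sharpness of the Bounds

Three of the four constructions below use the same convex set. Fix $j\geq0$. For $t\in\mathbb{R}^j$, put $g_0(t):=0$ and, as long as $g_{i-1}(t)\geq0$,

$$g_i(t):=t^i+\sqrt{g_{i-1}(t)}.$$

By induction, each $g_i$ is continuous and concave on a closed convex domain. Hence

$$S:=\Big\{(t,w)\in\mathbb{R}^j\times\mathbb{R}^2:\ \|t\|\leq1,\ \ g_1(t)\geq0,\dots,g_j(t)\geq0,\ \ \|w\|^2\leq1+\sqrt{g_j(t)}\Big\}$$

is compact, convex and semialgebraic. For $j=0$ it is the unit disc.

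For a point $p=(0,w)$ with $\|w\|=1$, let $R\in\mathbb{M}_{j+1,j+2}$ be the operator $R(t,v):=(-t,w^Tv)$. Its rows $r_1,\dots,r_{j+1}$ are linearly independent. Put

$$\Lambda:=\mathbb{R}_+(S-p),\qquad \Lambda_i:=\{x\in\Lambda: r_1^Tx=\dots=r_i^Tx=0\}\quad(0\leq i\leq j+1).$$

**Lemma 3.8.** *With this notation, the following statements hold:*

(i) *$\Lambda=\{0\}\cup\{x\in\mathbb{R}^{j+2}:Rx<_L0\}$.*

(ii) *For $i\leq j$, every linear functional bounded above on $\Lambda_i$ is a linear combination of $r_1,\dots,r_{i+1}$.*

(iii) *$\Lambda$ does not satisfy $\mathcal{O}(j+1)$.*

*Proof.* (i) A vector $(t,v)$ lies in $\Lambda$ if and only if $(\varepsilon t,w+\varepsilon v)\in S$ for all small $\varepsilon>0$. For $t=0$, this means that $v=0$ or $w^Tv<0$.

Otherwise, let $t^i$ be the first nonzero component of $t$. Then $g_i(\varepsilon t)=\varepsilon t^i$, so it is necessary that $t^i>0$. If $t^i>0$, induction on $l=i,\dots,j$ shows that $g_l(\varepsilon t)>0$ for small $\varepsilon$ and that $\sqrt{g_l(\varepsilon t)}/\varepsilon\to\infty$ as $\varepsilon\to0$. Since $\|w+\varepsilon v\|^2=1+O(\varepsilon)$, we get $(t,v)\in\Lambda$ for every $v$.

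(ii) By (i), $\operatorname{cl}\Lambda_i$ contains the common kernel of $r_1,\dots,r_{i+1}$. The functional must vanish on that subspace.

(iii) Take $y_0\in\ker R\setminus\{0\}$, so that $y_0\notin\Lambda$. If $i\leq j$ and $\Lambda_i\subset\Lambda^{[i]}$, then (ii) shows that each element of $N(\Lambda^{[i]},y_0)$ vanishes on $\Lambda_{i+1}-y_0$. Hence $\Lambda_{i+1}\subset\Lambda^{[i+1]}$. It follows that $0\in\Lambda^{[j+1]}$, and Lemma 2.2 applies. □

The first construction shows that Theorem 3.7 (i) is sharp and, for $j=0$, that the additional row in Theorem 3.3 is needed. Its simplest instance is the product of a closed disc and an open halfline. This set is evenly convex, while almost none of its images in the plane is.

**Proposition 3.9.** *Let $\mathcal{P}(m)$ be different from $\mathcal{C}(1)$, let $j\geq0$, and let $m+j<d<n$. There is a semialgebraic convex set $C\subset\mathbb{R}^n$ satisfying $\mathcal{P}(m)$ such that*

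$$\operatorname{codim}E_d(C,\mathcal{P}(m+j))=j.$$

*For $j=0$, almost every matrix belongs to $E_d(C,\mathcal{P}(m))$. Both assertions remain true if $\mathcal{P}(m+j)$ is replaced by the property that follows it in* (4).

*Proof.* We may assume that $n=d+1$, since $C$ can afterwards be replaced by $C\times\{0\}$. Put $q:=d-j-1\geq m$. Let $H\subset\mathbb{R}^q$ be the set of all $h$ with

$$(h^1,\dots,h^m)<_L0\ \text{ if }\mathcal{P}=\mathcal{O},\qquad (h^1,\dots,h^m)\leq_L(0,\dots,0,-1)\ \text{ if }\mathcal{P}=\mathcal{C}.$$

Then $H$ satisfies $\mathcal{P}(m)$ and $0\notin H$. Since $\mathcal{P}(m)$ is not $\mathcal{C}(1)$, we have $\operatorname{cl}H=\{h:h^1\leq0\}$. With respect to the origin,

$$H^{[m-1]}=\{h\in H:h^1=\dots=h^{m-1}=0\}\neq\emptyset,$$

and $0\in\operatorname{cl}H^{[m-1]}$ if $\mathcal{P}=\mathcal{O}$.

The set $C:=S\times H$ satisfies $\mathcal{P}(m)$. Consider the matrices $B\in\mathbb{M}_{d,d+1}$ whose kernel is spanned by a vector

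$$u=(0,v,\eta)\in\mathbb{R}^j\times\mathbb{R}^2\times\mathbb{R}^q,\qquad v\neq0,\quad\eta^1\neq0.$$

They form a set of codimension $j$, which has full measure if $j=0$. Given such a matrix, choose a unit vector $w$ orthogonal to $v$, and put

$$p:=(0,w),\qquad x_0:=(p,0),\qquad y_0:=Bx_0,\qquad D:=B(C).$$

If $x_0+\lambda u\in C$, then $\|w+\lambda v\|\leq1$, so $\lambda=0$. Since $x_0\notin C$, it follows that $y_0\notin D$.

Let $S_i:=S\cap(p+\Lambda_i)$. Then $\mathbb{R}_+(S_i-p)=\Lambda_i$ and $S_{j+1}=\{p\}$. We claim that

$$B(S_i\times H)\subset D^{[i]}\qquad(0\leq i\leq j+1). \tag{8}$$

This is clear for $i=0$. Assume it for some $i\leq j$, take $b\in N(D^{[i]},y_0)$, and write $B^Tb=(a',a'')\in\mathbb{R}^{j+2}\times\mathbb{R}^q$. Then

$$a'^T(x-p)+a''^Th\leq0\qquad\text{for all }x\in S_i,\ h\in\operatorname{cl}H.$$

Taking $x=p$ shows that $a''$ is a multiple of $e_1$. Taking $h=0$ shows, by Lemma 3.8 (ii), that $a'$ is a linear combination of $r_1,\dots,r_{i+1}$. Now $R(0,v)=0$, so $0=b^TBu=a''^T\eta$, whence $a''=0$. Therefore $b$ vanishes on $B(S_{i+1}\times H)-y_0$, which proves (8).

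The affine map $h\mapsto B(p,h)$ is injective, because $v\neq0$, and it sends $0$ to $y_0$. Hence (8) gives

$$B(\{p\}\times H^{[m-1]})\subset D^{[m+j]}.$$

By Lemma 2.2, $D$ fails $\mathcal{O}(m+j)$. If $\mathcal{P}=\mathcal{O}$, then $y_0\in\operatorname{cl}D^{[m+j]}$, so $D$ also fails $\mathcal{C}(m+j+1)$. Thus both codimensions in the statement are at most $j$. Theorem 3.7 (i) gives the reverse inequalities. □

By (4), the next two propositions show that parts (ii) and (iii) of Theorem 3.7 are sharp as well.

**Proposition 3.10.** *For every $j\geq0$ there is a closed semialgebraic convex cone $C\subset\mathbb{R}^{j+3}$ with*

$$\operatorname{codim}E_{j+2}(C,\mathcal{O}(1+j))=j+1.$$

*Proof.* Let $C:=\mathbb{R}_+(S\times\{1\})$. For $p=(0,w)$ with $\|w\|=1$, the operator $(x,\lambda)\mapsto x-\lambda p$ has kernel $\mathbb{R}(p,1)$ and maps $C$ onto $\Lambda$. By Lemmas 2.3 and 3.8, every matrix with this kernel belongs to $E_{j+2}(C,\mathcal{O}(1+j))$. These kernels form a curve in a projective space of dimension $j+2$, so the codimension is at most $j+1$. Theorem 3.7 (ii) gives the reverse inequality. □

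**Proposition 3.11.** *Let $j\geq0$ and $s:=j+1$. Let $K:=\{x\in\mathbb{R}^3:\|(x^1,x^2)\|\leq x^3\}$, and let $C$ be the nice cone $K^s\subset\mathbb{R}^{3s}$. Then*

$$\operatorname{codim}E_{2s}(C,\mathcal{O}(1+j))=1+j(j+1)/2.$$

*Proof.* Consider tuples $(u_1,\dots,u_s)$ of vectors $u_i=(u_{i1},\dots,u_{is})\in(\mathbb{R}^3)^s$ of the following form. Each $p_l:=u_{sl}$ is a nonzero boundary point of $K$, with tangent plane $\Pi_l$. For $i<s$,

$$u_{il}\in\mathbb{R}p_l\ \ (l<i),\qquad u_{ii}\in\Pi_i\setminus\mathbb{R}p_i,\qquad u_{i,i+1}\notin\Pi_{i+1}.$$

These tuples form a semialgebraic set of dimension

$$2s+\sum_{i=1}^{s-1}\big((i-1)+2+3(s-i)\big)=2s^2+s-1.$$

Suppose that the first nonzero coefficient of a combination $\sum\mu_lu_l$ has index $i<s$. Then the $i$-th block of the combination lies in $\Pi_i\setminus\mathbb{R}p_i$, and hence outside $K$. Consequently, the $u_i$ span a subspace $U$ of dimension $s$, and $U\cap C=\mathbb{R}_+u_s$. Moreover, the span of $u_i,\dots,u_s$ consists of the vectors of $U$ whose $l$-th block lies in $\mathbb{R}p_l$ for every $l<i$.

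Thus $U$ determines all these spans, and two tuples with the same $U$ differ by a triangular matrix. By (5), the subspaces $U$ form a family of dimension at least

$$2s^2+s-1-\frac{s(s+1)}2=2s^2-1-\frac{j(j+1)}2$$

in a Grassmannian of dimension $2s^2$. In view of Theorem 3.7 (iii), it remains to prove that $D:=B(C)$ fails $\mathcal{O}(s)$ when $\ker B=U$.

Choose $\tau\in\Pi_s\setminus\mathbb{R}p_s$, and put $x_0:=(0,\dots,0,\tau)$ and $y_0:=Bx_0$. If $x_0+\sum\mu_lu_l\in C$, the observation above gives $\mu_1=\dots=\mu_{s-1}=0$. Then $\tau+\mu_sp_s\in K$, which is impossible. Hence $y_0\notin D$.

Let $G_i:=\mathbb{R}_+p_1\times\dots\times\mathbb{R}_+p_i\times K^{s-i}$. We show by induction that $B(G_i)\subset D^{[i]}$ for $0\leq i\leq s$, the case $i=0$ being trivial. Assume this for some $i<s$, let $b\in N(D^{[i]},y_0)$, and write $a:=B^Tb=(a_1,\dots,a_s)$. The functional $a$ vanishes on $U$. It is bounded above on the cone $G_i$, and so it is nonpositive there.

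From $a^Tu_s=0$ we obtain $a_l^Tp_l=0$ for every $l$. For $l>i$, the functional $a_l$ is also nonpositive on $K$, so it vanishes on $\Pi_l$. Take successively $h=s-1,\dots,i+1$. The equation $a^Tu_h=0$ reduces to $a_{h+1}^Tu_{h,h+1}=0$, which gives $a_{h+1}=0$. Thus $a$ vanishes on $G_{i+1}$. Also $a^Tx_0=a_s^T\tau=0$. This proves that $B(G_{i+1})\subset D^{[i+1]}$.

We conclude that $0\in D^{[s]}$, so $D$ fails $\mathcal{O}(s)$ by Lemma 2.2. □

Finally, we show that allowing more rows does not improve the codimension in Theorem 3.3. Since a closed convex set satisfies all the properties in (4), the next proposition applies to each of them. The proof uses a compact graph of full Hausdorff dimension. Such graphs are well known (see [2] for much stronger results), and we include a short construction.

**Proposition 3.12.** *For every $j\geq1$ there is a closed convex cone $C\subset\mathbb{R}^{j+5}$ with*

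$$\operatorname{codim}E_{j+4}(C,\mathcal{O}(1+j))=1.$$

*Proof.* Put $q:=j+2$. Consider the binary sequences $\omega$ with $\omega_{4^i}=0$ and $\omega_{4^i+1}=1$ for all $i\geq1$. Let $\theta(\omega):=\sum_{l\geq1}\omega_l2^{-l}$. Distribute the digits $\omega_{4^i+2}$, $i\geq1$, cyclically among $q$ binary expansions, obtaining a point $\gamma(\omega)\in[0,1]^q$. The set $\Gamma$ of all pairs $(\theta(\omega),\gamma(\omega))$ is compact. None of these sequences is eventually constant, so the first coordinate determines a point of $\Gamma$.

Choose the unprescribed digits independently and uniformly, and consider the resulting probability measure on $\Gamma$. Almost surely, membership in a dyadic cube of side $2^{-r}$ fixes $qr$ digits of $\gamma$ and at least $r-3\log_4r$ other random digits of $\theta$. Such a cube therefore has measure at most $r^{3/2}2^{-(q+1)r}$. By the mass distribution principle [8, Chapter 4], $\dim\Gamma=q+1$.

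Fix $p$ as in Lemma 3.8, and define

$$W:=\operatorname{co}\{(\theta,\theta^2,\gamma+x-p):(\theta,\gamma)\in\Gamma,\ x\in S\}\subset\mathbb{R}^{q+2},\qquad C:=\mathbb{R}_+(W\times\{1\}).$$

The set $W$ is compact, so $C$ is closed. Let $z:=(\theta,\theta^2,\gamma)$ with $(\theta,\gamma)\in\Gamma$. Every matrix with kernel $\mathbb{R}(z,1)$ maps $C$ onto a linearly isomorphic copy of $\mathbb{R}_+(W-z)$. Since the parabola is strictly convex and $\theta$ determines $\gamma$,

$$\mathbb{R}_+(W-z)\cap(\{(0,0)\}\times\mathbb{R}^q)=\{(0,0)\}\times\Lambda.$$

By Lemmas 2.3 and 3.8, the image of $C$ fails $\mathcal{O}(1+j)$. The kernels so obtained form a set of dimension $q+1$ in a projective space of dimension $q+2$. Hence the codimension is at most one, and it is at least one by Theorem 3.3. □
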